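# Minimax optimal estimation of bandable covariance matrices with monotone decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Zou (2013) obtained minimax rates for covariance matrices whose entries are bounded by a general decay function. That function is only an envelope, whereas in the models that motivate it the entries themselves decrease away from the diagonal. We determine how much this monotonicity helps. For Gaussian data and every decay function we find the minimax rates under the spectral and Frobenius norms, and we attain all of them with one estimator that has no tuning parameter. For polynomial decay, monotonicity is worth exactly one more power of decay. With no decay function and only a bound on the largest eigenvalue, the rates are $n^{-2/3}(\log p)^{1/3}+\log(p)/n$ and $n^{-3/4}$. Monotonicity brings no improvement exactly when the optimal tapering bandwidths for the two norms have the same order.

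*Keywords:* Adaptive minimax; Covariance matrix; Frobenius norm; Robinson matrix; Shape constraint; Spectral norm

## 1. Introduction

When variables are ordered in time or space, a large covariance matrix can be estimated by exploiting the weak dependence between distant variables. Banding [3] and tapering [5] are the standard methods. Adaptive procedures include block thresholding [4] and data-driven bandwidth selection [11].

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, with $\Sigma=(\sigma_{ij})$, and let $S=n^{-1}\sum_iX_iX_i^T$. An unknown mean costs one observation. We assume $p\ge2$ and $\log p\le n$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean norm. The spectral risk is $\mathbb E\|\widehat\Sigma-\Sigma\|_2^2$ and the Frobenius risk is $p^{-1}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2$.

For a decreasing function $h>0$ on $[1,\infty)$, Xue and Zou [17] introduced the parameter space
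$$\mathcal H(M_0,M)=\{\Sigma:\ |\sigma_{ij}|\le Mh(|i-j|)\text{ for }i\ne j;\ \lambda_{\max}(\Sigma)\le M_0\}.$$
The choice $h(t)=t^{-\alpha-1}$ gives the space $\mathcal F_\alpha$ of Cai et al. [5], whose minimax risks for $p\ge n$ are of order
$$n^{-2\alpha/(2\alpha+1)}+\log(p)/n\qquad\text{and}\qquad n^{-(2\alpha+1)/(2\alpha+2)}.\tag{1}$$
For integrable $h$, tapering has risks at most of order $(k_n^s+\log p)/n$ and $k_n^f/n$, where
$$k_n^s=\min_{k\ge2}\Big\{k+n\Big(\int_{k/2}^\infty h\Big)^2\Big\},\qquad k_n^f=\min_{k\ge 2}\Big\{k+n\int_{k/2}^\infty h^2\Big\}.\tag{2}$$
These bounds are proved in [17] and shown to be optimal under two regularity conditions. It is also observed there that $k_n^s\asymp k_n^f$ for $h(t)=\rho^t$ and $h(t)=\exp(-\gamma t^{1/2})$, so that one taper serves both norms. General decay for covariance operators is treated in [1].

The entries of a matrix in $\mathcal H$ may oscillate freely below the envelope. The autoregressive and polynomial matrices in Remark 3 of [17] do not. They satisfy
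$$\sigma_{ij}\ge\sigma_{i'j'}\ge0\qquad\text{whenever }i'\le i\le j\le j'.\tag{3}$$
Symmetric matrices with this property are called Robinson matrices [15]. Let $\mathcal R$ be the cone of positive semidefinite matrices satisfying (3), and put
$$\mathcal H^\downarrow(M_0,M)=\mathcal H(M_0,M)\cap\mathcal R.$$
No stationarity or smoothness is imposed. We ask whether $\mathcal H^\downarrow$ is easier to estimate than $\mathcal H$, and by how much. A general minimax theorem answers this for every $h$ and has three consequences.

- *One more power of decay.* For polynomial decay the rates are (1) with $\alpha$ replaced by $\alpha+1$. No choice of tapering bandwidth realizes this gain.
- *Estimation without a decay function.* Monotonicity and a bound on $\lambda_{\max}$ suffice for consistency in both norms when $\log p=o(n)$.
- *A link with simultaneous estimation.* Both rates are unchanged by monotonicity if and only if $k_n^s\asymp k_n^f$.

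Malioutov et al. [13] proposed monotone and smooth covariance estimators for interest rates, but we know of no minimax theory for this constraint. The closest theory concerns bivariate isotonic regression with independent noise and entrywise loss [6,10]. Our Frobenius exponent is the one that theory suggests, and the counting argument used for it is in the spirit of [7]. The main contribution is the spectral result. Its proof borrows the nonstandard wavelet form [2] and the Carleson measure argument of the $T(1)$ theorem [8]. Blocks that grow away from the diagonal were used in [4], decoupling of a sample covariance matrix in [12], and estimation by minimizing a multiscale norm in [14].

## 2. A general minimax theorem

In this section $h$ is any positive nonincreasing function, integrable or not. The generic constants $c,C$, and those implied by $\asymp$, depend only on $M_0$ and $M$ unless a particular $h$ has been fixed. Define
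$$\kappa_s=\max\Big\{\sum_{1\le 2^j\le p}\min\{2^j,(na_j^2)^{1/3}\}:\ 0\le a_j\le2^jh(2^j),\ \sum_ja_j\le1\Big\},\tag{4}$$
$$\kappa_f=\max\big\{k\in\{1,\dots,p\}:\ k\le n^{1/2}\min\{h(k),1/k\}\big\},\tag{5}$$
with $\kappa_f=1$ if the last set is empty.

**Theorem 1.** *The minimax risks over $\mathcal H^\downarrow(M_0,M)$ satisfy*
$$\inf_{\widehat\Sigma}\sup_{\mathcal H^\downarrow}\mathbb E\|\widehat\Sigma-\Sigma\|_2^2\asymp\frac{\kappa_s+\log p}{n},\qquad \inf_{\widehat\Sigma}\sup_{\mathcal H^\downarrow}p^{-1}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\asymp\frac{\kappa_f}{n}.$$
*The estimator $\widehat\Sigma_R$ in (6) below attains both rates and does not depend on $h$, $M_0$ or $M$.*

**Remark 1.** In (4), $a_j$ is the mass of a row at lags of order $2^j$, and $(a_j/n)^{2/3}$ is the squared error of an isotonic problem at that scale. In $k_n^s$ the contributions of the scales are added and then squared. Under monotonicity their squares add.

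We now construct the estimator. Let $L=\lceil\log_2p\rceil$ and pad all matrices with zeros to size $P=2^L$, which preserves the constraints. The letters $Q,I,J,H$ denote dyadic subintervals of $\{1,\dots,P\}$. Write $Q^-,Q^+$ for the left and right halves of $Q$, $rQ$ for its concentric dilate by the factor $r$, and $\|u\|_Q$ for the norm of $u$ restricted to $Q$. Put
$$\phi_Q=|Q|^{-1/2}\mathbf 1_Q,\qquad\psi_Q=|Q|^{-1/2}(\mathbf 1_{Q^-}-\mathbf 1_{Q^+}),\qquad\phi_0=P^{-1/2}\mathbf 1.$$

A *square* is a product $Q\times Q'$ with $|Q|=|Q'|$. Its *offset* is $|\min Q-\min Q'|/|Q|$. A *Whitney square* has offset at least 2 and a parent with offset at most 1, so its offset is 2 or 3. For a matrix $A$ and a square of side at least 2, let
$$w_{Q,Q'}(A)=(\psi_Q^TA\phi_{Q'^-},\ \psi_Q^TA\phi_{Q'^+}).$$
Such a square is *visible* if its offset is at most $4n$.

For $1\le l\le L$, a *block of level $l$* is a pair $B=(l,I\times I')$ of one of two types. In a *near* block, $I\times I'$ has side $2^l$ and offset at most 1. In a *Whitney* block, it is a Whitney square of side at least $2^l$. The blocks of each level partition $\{1,\dots,P\}^2$. Put $N=|I|/2^l$, and let $w_B$ be the $N\times2N$ matrix formed by the $w_{Q,Q'}$ with $|Q|=2^l$, $Q\subset I$ and $Q'\subset I'$.

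For $N\le n$ define
$$\xi_B(w)=\max_{1\le s\le N}\ \sup_{z,g}\ \big(z^Tw_Bg-s^{2/5}N^{1/10}\big)_+,$$
where $z\in\mathbb R^N$ and $g\in\mathbb R^{2N}$ have norm at most 1 and are piecewise constant with at most $3s$ pieces. For $N>n$ put $\xi_B=0$. Let
$$\beta(w)=\sup\Big\{\sum_{B=(l,I\times I')}\xi_B(w)\|v_l\|_I\|u\|_{I'}:\ u,v_1,\dots,v_L\in\mathbb R^P,\ \|u\|\le1,\ \sum_l\|v_l\|^2\le1\Big\}.$$
This function is convex and even, and it vanishes near zero. Finally, for $|H|\ge4$, let $R_H$ be the product of the first and last quarters of $H$, and let $b_H(A)$ be $|H|$ times the average of $A$ over $R_H$. The squares $R_H$ are pairwise disjoint.

With $w=w(A)$, define three seminorms:
$$d_1(A)=\inf\{t>0:\beta(w/t)\le L^{1/2}\},$$
$$d_2(A)=\max_{\mathcal T}\Big(|\mathcal T|^{-1}\sum_{Q\times Q'\in\mathcal T}\|w_{Q,Q'}\|^2\Big)^{1/2},$$
$$d_3(A)=|\phi_0^TA\phi_0|+\max_x\Big(L^{-1}\sum_{H\ni x}b_H(A)^2\Big)^{1/2}.$$
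Here $\mathcal T$ ranges over nonempty families of visible squares that are closed under taking parents. With $d=d_1+d_2+d_3$, the estimator is
$$\widehat\Sigma_R=\arg\min_{A\in\mathcal R}d(S-A).\tag{6}$$
The minimum exists because $d_3$ is coercive on matrices with nonnegative entries. In case of ties we take the minimizer of least Frobenius norm.

Theorem 1 follows from the next two lemmas.

**Lemma 1.** *Every estimator has maximal spectral risk at least $c(\kappa_s+\log p)/n$ and maximal Frobenius risk at least $c\kappa_f/n$ over $\mathcal H^\downarrow(M_0,M)$.*

**Lemma 2.** *For every $\Sigma\in\mathcal H^\downarrow(M_0,M)$,*
$$\mathbb E\|\widehat\Sigma_R-\Sigma\|_2^2\le C(\kappa_s+\log p)/n,\qquad p^{-1}\mathbb E\|\widehat\Sigma_R-\Sigma\|_F^2\le C\kappa_f/n.$$

As a first illustration take $h(t)=t^{-\alpha-1}$ and $p\ge n$. Then
$$\kappa_s\asymp\sum_j\min\{2^j,n^{1/3}2^{-2\alpha j/3}\}\asymp n^{1/(2\alpha+3)},\qquad\kappa_f\asymp n^{1/(2\alpha+4)}.$$
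The minimax risks over $\mathcal F_\alpha\cap\mathcal R$ are therefore of order
$$n^{-(2\alpha+2)/(2\alpha+3)}+\log(p)/n\qquad\text{and}\qquad n^{-(2\alpha+3)/(2\alpha+4)}.$$
These are the rates of $\mathcal F_{\alpha+1}$.

**Remark 2.** Tapering does not share this gain. Take $\sigma_{ii}=M_0/2$ and $\sigma_{ij}=c|i-j|^{-\alpha-1}$. A taper of deterministic bandwidth $k$ has variance at least $c\min(k,p)/n$ per row, which bounds both risks from below. For $k\le p/4$ its squared bias is at least $ck^{-2\alpha-1}$ in the Frobenius risk and, by testing on $\mathbf 1$, at least $ck^{-2\alpha}$ in the spectral risk. Hence the powers of $n$ in (1) persist.

## 3. Two consequences of monotone decay

### 3.1. Estimation without a decay function

**Example 1.** Take $h\equiv1$ and $M=M_0$. The envelope is then void, and the parameter space is
$$\mathcal R(M_0)=\{\Sigma\in\mathcal R:\lambda_{\max}(\Sigma)\le M_0\}.$$
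Hölder's inequality gives $\kappa_s\le C(n\log p)^{1/3}$. For $p\ge n$ this order is reached by taking $a_j=1/(L+1)$ for all $2^j\ge p^{1/3}$. Also $\kappa_f\asymp n^{1/4}$.

**Corollary 1.** *For $p\ge n$,*
$$\inf_{\widehat\Sigma}\sup_{\mathcal R(M_0)}\mathbb E\|\widehat\Sigma-\Sigma\|_2^2\asymp\frac{(\log p)^{1/3}}{n^{2/3}}+\frac{\log p}{n},\qquad\inf_{\widehat\Sigma}\sup_{\mathcal R(M_0)}p^{-1}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\asymp n^{-3/4}.$$

Thus monotonicity alone is as informative as the envelope $t^{-2}$, apart from an unavoidable factor $(\log p)^{1/3}$ in the first spectral term.

### 3.2. Monotonicity and simultaneous minimax estimation

Here $h$ is fixed and integrable, $p\ge n\to\infty$, and constants may depend on $h$.

**Corollary 2.** *The following are equivalent.*

(i) *$k_n^s\asymp k_n^f$.*

(ii) *There is $\lambda>1$ such that $h(\lambda t)\le h(t)/t$ for all large $t$.*

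(iii) *The minimax Frobenius risks over $\mathcal H$ and $\mathcal H^\downarrow$ have the same order.*

*In that case the minimax spectral risks also have the same order, and one tapering estimator is rate optimal for both norms and both spaces.*

**Proof.** Assume (ii). Summing over the intervals $[\lambda^it,\lambda^{i+1}t]$ gives $\int_t^\infty h\le2\lambda th(t)$ for large $t$. Take $t=\kappa_f+1$, which tends to infinity. Since $th(t)\to0$, (5) gives $h(t)<tn^{-1/2}$. Hence $h(\lambda^2t)\le t^{-1}n^{-1/2}$, and the choice $k=2\lambda^2t$ in (2) gives $k_n^s\le C\kappa_f$.

The inequality $\int_k^\infty h^2\le(2/k)(\int_{k/2}^\infty h)^2$ gives $k_n^f\le2k_n^s$. The inequality $h(\kappa_f)\ge n^{-1/2}$ gives $k_n^f\ge\kappa_f/2$. A single term $a_j=4^jn^{-1/2}$ with $\kappa_f/2<2^j\le\kappa_f$ shows that $\kappa_s\ge\kappa_f/2$. Theorem 1 and the tapering bounds of [17] now yield (i), (iii) and the last assertion.

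For the converses it suffices to find $\lambda>1$ such that
$$h(\lambda t)\le Ct^{-1/2}h(t)\quad\text{for large }t,\tag{7}$$
because three iterations of (7) give (ii).

Assume (iii). Part II of the proof of Lemma 1, with the term $2(k-|x-y|)$ deleted, shows that the Frobenius risk over $\mathcal H$ is at least $ck/n$ whenever $h(k)\ge n^{-1/2}$. The row sums in that construction are bounded because $kh(k)$ is. Given $t$, take $n=\lfloor t^2/h(t)^2\rfloor$, so that $\kappa_f\le t$. Then (iii) forces $h(\lambda t)<n^{-1/2}\le2h(t)/t$ for some constant $\lambda$.

Assume (i), and choose $\eta\in(0,1)$ such that $K=k_n^s$ satisfies $8\eta K\le k_n^f$. Note that $K\to\infty$. By (2), $\int_{K/2}^\infty h\le(K/n)^{1/2}$, and so $n\int_K^\infty h^2\le2$. Therefore
$$8\eta K\le k_n^f\le2\eta K+nKh(\eta K)^2+2,$$
and $nh(\eta K)^2\ge4\eta$ for large $n$. Given $t$, take $n=\lfloor\eta/h(t)^2\rfloor$. Then $\eta K<t$, and
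$$h(t/\eta)\le(2\eta/t)\int_{K/2}^\infty h\le Ct^{-1/2}h(t).\qquad\square$$

**Example 2.** Condition (ii) holds for the two new parameter spaces of [17]. For $h(t)=\exp\{-(\log t)^q\}$ with $q>1$, it holds if and only if $q\ge2$. The boundary is therefore at lognormal decay, and superpolynomial decay is not enough.

## 4. Discussion

The envelope and the shape of a bandable covariance matrix carry different information, and Theorem 1 measures their joint effect without logarithmic gaps. The result has two limitations. First, the upper bound uses Gaussianity to control the noise jointly across scales, and we do not claim it for the sub-Gaussian model of [17]. Second, although (6) is a convex problem, evaluating $d_1$ involves a combinatorial search. We do not know a polynomial-time estimator with the same guarantees.

## Appendix. Proofs of lemmas

**Proof of Lemma 1.** We use matrices $\Sigma_\theta=(M_0/2)I_p+c_0A_\theta$. Each $A_\theta$ satisfies (3), has bounded row sums, and has entries at most $Ch(t)$ at lag $t\ge1$. For small $c_0$, the $\Sigma_\theta$ lie in $\mathcal H^\downarrow$ and have eigenvalues in $[M_0/4,M_0]$. The Kullback–Leibler divergence between two of the sample distributions is then at most $Cc_0^2n\|A_\theta-A_{\theta'}\|_F^2$.

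We use Assouad's argument [16] in the following form. If $\theta$ is uniform on a binary cube and neighbouring vertices have divergence at most $1/2$, then every estimator of every coordinate of $\theta$ has mean squared error at least $1/8$.

*Part I. The spectral risk.* Fano's lemma, applied as in [17] to $A_0=0$ and $A_i=(\log(p)/n)^{1/2}e_ie_i^T$ for $1\le i\le p$, gives the lower bound $c\log(p)/n$. It therefore suffices to prove the bound $(c\kappa_s-C\log p)/n$.

Take a maximizer in (4), and decrease its coordinates if necessary so that $m_j=(na_j^2)^{1/3}\le2^j$ and $\sum_jm_j=\kappa_s$. Call $j$ *good* if $m_{j'}\le2^{(j'-j)/3}m_j$ for all $j'>j$. For any $j$, a maximizer $j^*$ of $2^{-j'/3}m_{j'}$ over $j'\ge j$ is good and satisfies $m_j\le2^{-(j^*-j)/3}m_{j^*}$. The good indices thus carry a fixed fraction of $\kappa_s$.

Discard those with $m_j<4$ and keep the heavier parity class $\mathcal J$ of the rest. Then $\sum_{\mathcal J}m_j\ge c\kappa_s-C\log p$, and for $j<j'$ in $\mathcal J$,
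$$a_{j'}2^{-j'}\le2^{-(j'-j)/2}a_j2^{-j},\qquad2^{j'}/m_{j'}\ge2\cdot2^j/m_j.\tag{8}$$
For $j\in\mathcal J$ let $q_j$ be the power of two in $(m_j/8,m_j/4]$, and let $r_j=2^{j-1}/q_j\ge2$. By (8) the $r_j$ are distinct.

Let $p'$ be the largest power of two not exceeding $p$. For each $j\in\mathcal J$ and each $H\subset\{1,\dots,p'\}$ of length $2^j$, divide $H^-$ into $q_j$ intervals of length $r_j$. On the $i$th of them, $Q$, put
$$f_H=(2i-\theta_Qr_j^{1/2}\psi_Q)/q_j,\qquad\theta_Q\in\{0,1\}.$$
Then $f_H$ is nondecreasing on $H^-$ with values in $[0,3]$. Let $A_H$ be the symmetric matrix supported on $H\times H$ that equals 3 on $H^-\times H^-$ and $H^+\times H^+$, and equals $f_H(x)$ at $(x,y)\in H^-\times H^+$. Each $A_H$ satisfies (3), and so does
$$A_\theta=\sum_{j\in\mathcal J}a_j2^{-j}\sum_{|H|=2^j}A_H.$$
Its row sums are at most 3. By (8), its entries at lag $t$ are at most $3\sum_{j\in\mathcal J,\,2^j>t}a_j2^{-j}\le Ch(t)$. Changing one $\theta_Q$ changes $A_\theta$ by $a_j^2/(2q_j^3)\le256/n$ in squared Frobenius norm, so Assouad's argument applies for small $c_0$.

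The vectors $\psi_Q$ used here are orthonormal and orthogonal to $\mathbf 1$. Hence $\psi_Q^TA_\theta\mathbf 1$ equals $-\theta_Qa_jr_j^{1/2}/(2q_j)$ plus a number free of $\theta$. Moreover,
$$\|\widehat\Sigma-\Sigma_\theta\|_2^2\ge p^{-1}\sum_Q\{\psi_Q^T(\widehat\Sigma-\Sigma_\theta)\mathbf 1\}^2.$$
There are $p'/(2r_j)$ intervals $Q$ for each $j$. The Bayes risk is therefore at least $c\sum_{\mathcal J}a_j^2/q_j^2\ge c\sum_{\mathcal J}m_j/n$, as required.

*Part II. The Frobenius risk.* Let $k=\kappa_f$ and
$$A_\theta(x,y)=n^{-1/2}\{2(k-|x-y|)+\theta_{xy}\}\,1(|x-y|<k),\qquad\theta_{xy}=\theta_{yx}\in\{0,1\}.$$
This matrix satisfies (3). By (5), its off-diagonal entries are at most $2h(k)$ and its row sums are at most 6. There are at least $pk/2$ free bits, and each changes $A_\theta$ by at most $2/n$ in squared Frobenius norm. Assouad's argument gives the bound $ck/n$. $\square$

**Proof of Lemma 2.** Put
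$$\Delta=\widehat\Sigma_R-\Sigma,\qquad F=\widehat\Sigma_R+\Sigma,\qquad\epsilon=d(\Delta)+n^{-1/2}.$$
By (6), $d(\Delta)\le2d(S-\Sigma)$. Part I shows that $\mathbb E\,d(S-\Sigma)^2\le C/n$, so that $\mathbb E\epsilon^2\le C/n$. Parts II and III prove the deterministic inequalities
$$\|\Delta\|_2^2\le C\epsilon^2(\kappa_s+L),\qquad\|\Delta\|_F^2\le C\epsilon^2P\kappa_f.\tag{9}$$

*Part I. The noise.* We use Gaussian concentration for Lipschitz functions, and the fact that the norm of an $a\times b$ standard Gaussian matrix exceeds $a^{1/2}+b^{1/2}+t$ with probability at most $e^{-t^2/2}$ [9].

*Step 1: reduction to independent entries.* Let $X$ be the $n\times P$ data matrix and $X'$ an independent copy. Then $Y=(X+X')/\sqrt2$ and $Z=(X-X')/\sqrt2$ are independent copies of $X$, and $X^TX-X'^TX'=Y^TZ+Z^TY$. By Jensen's inequality,
$$\mathbb E\,d(S-\Sigma)^2\le4n^{-2}\,\mathbb E\,d(Y^TZ)^2.$$

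For each $Q$, consider the span of the vectors $\phi_{Q'^\pm}$ with $Q\times Q'$ visible. For each $x$, consider the span of $\phi_0$ and the indicators of the last quarters of all $H\ni x$. These are at most $2P$ subspaces, each of dimension at most $Cn$. Let $\Lambda$ be the largest operator norm of $Z$ on one of them. Since $\log P\le Cn$, we have $\mathbb E\Lambda^2\le Cn$.

Condition on $Z$. A linear functional of the visible entries of $w(Y^TZ)$ has the form $\sum_Q\psi_Q^TY^TZz_Q$. Here $z_Q$ lies in the subspace attached to $Q$, and $\sum_Q\|z_Q\|^2$ is the squared norm of the functional. Its variance is at most
$$M_0\Big\|\sum_QZz_Q\psi_Q^T\Big\|_F^2\le M_0\Lambda^2\sum_Q\|z_Q\|^2.$$
The visible array is thus centered Gaussian with covariance at most $M_0\Lambda^2$ times the identity. The seminorms $d_1,d_2$ depend only on this array. Adding an independent Gaussian array and using Jensen's inequality gives
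$$\mathbb E\{d_i(Y^TZ)^2\mid Z\}\le M_0\Lambda^2\,\mathbb E\,d_i(G)^2,\qquad i=1,2,$$
where $d_i(G)$ is computed with $w$ replaced by an array $G$ of independent standard normal variables.

Because the $R_H$ are disjoint, the same computation bounds the conditional covariance of $(b_H(Y^TZ))_{H\ni x}$ by $16M_0\Lambda^2$ times the identity. This vector has at most $L$ coordinates, and $\phi_0^TY^TZ\phi_0$ has conditional variance at most $M_0\Lambda^2$. A union bound over $x$ gives $\mathbb E\{d_3(Y^TZ)^2\mid Z\}\le C\Lambda^2$.

There are at most $16^t$ families $\mathcal T$ of size $t$, and each gives a $\chi^2_{2t}$ sum. Hence $\mathbb E\,d_2(G)^2\le C$. It remains to show $\mathbb E\,d_1(G)^2\le C$.

*Step 2: the seminorm $d_1$.* Write $\xi_B=\xi_B(G/K)$ for a large absolute constant $K$. For given $s$, the pieces of $z$ and $g$ can be chosen in at most $\exp\{Cs\log(2N/s)\}\le\exp(Cs^{4/5}N^{1/5})$ ways. For each choice, $\sup z^TG_Bg$ is the norm of a standard Gaussian matrix of size at most $3s\times3s$. A union bound gives, for $K$ large,
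$$\mathrm{pr}(\xi_B>0)\le\exp(-N^{1/5}).\tag{10}$$
As $\xi_B$ is 1-Lipschitz in $G_B$ and has median zero, $\mathrm{pr}(\xi_B>t)\le e^{-t^2/2}$.

For a pair $(l,I)$ with $1\le N=|I|/2^l\le n$, let
$$\Xi_{l,I}=\sup_{\|u\|,\|v\|\le1}\ \sum_{B=(l,J\times J'):\,J\subset I}\xi_B\|v\|_J\|u\|_{J'}.$$
The sum has at most $14N$ blocks, of $\log_2(2N)$ sizes, and each size contributes at most $7\max_B\xi_B$. So $\mathbb E\,\Xi_{l,I}\le C\log^{3/2}(2N)$. The blocks are disjoint, so $\sum\|v\|_J^2\|u\|_{J'}^2\le1$, and $\Xi_{l,I}$ is 1-Lipschitz in $G$.

Call $(l,I)$ *active* if $\xi_B>0$ for one of the at most seven blocks $(l,I\times I')$. Concentration, (10) and the Cauchy–Schwarz inequality give
$$\mathbb E\{e^{\Xi_{l,I}^2/16}\,1(\text{active})\}\le C\exp\{C\log^3(2N)-N^{1/5}/2\}\le C/N.\tag{11}$$

At each level the maximal active intervals are disjoint, and every block with $\xi_B>0$ lies in $I\times7I$ for one of them. By Cauchy–Schwarz,
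$$\beta(G/K)^2\le\max_x\Omega_x,\qquad\Omega_x=\sum_{(l,I)\text{ maximal active},\ x\in7I}\Xi_{l,I}^2.$$
Pairs with different levels or disjoint intervals depend on disjoint sets of entries of $G$. Summing over all possible families of maximal pairs and using (11),
$$\mathbb Ee^{\Omega_x/16}\le\prod_{(l,I):\,x\in7I}(1+C2^l/|I|)\le e^{CL}.$$
Hence $\mathbb E\beta(G/K)^2\le16\log(Pe^{CL})\le CL$. By convexity, $d_1(G)\le K\max\{1,L^{-1/2}\beta(G/K)\}$. This finishes Part I.

*Part II. The spectral norm.* From now on $\xi_B=\xi_B(w(\Delta)/\epsilon)$.

*Step 1: a Carleson condition.* If $A$ satisfies (3), $|H|\ge 4$ and $H\subset[x,y]$, then
$$A(x,y)\le b_H(A)/|H|.\tag{12}$$
Since $\Sigma$ has nonnegative entries and the $R_H$ are disjoint,
$$\sum_{H\subset J}|H|b_H(\Sigma)\le16\,\mathbf 1_J^T\Sigma\mathbf 1_J\le16M_0|J|,\qquad b_H(\Sigma)\le M|H|h(|H|/2).\tag{13}$$
For $|I|\ge4$ define
$$V_I=\max\{b_H(F)/|H|:\ |H|\ge|I|,\ I\subset3H\},\qquad m_I=(|I|V_I/\epsilon)^{2/3}.$$
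Enlarging $I$ does not increase $V_I$. Applying (12) to a neighbour of $I$ shows that $F\le V_I$ on every Whitney square $I\times I'$. Also $b_H(F)\le32M_0+L^{1/2}\epsilon$, so
$$|I|V_I\le C_1n^{1/2}\epsilon.\tag{14}$$

Let $K_0=2\kappa_s+2$. We claim that for every $J$,
$$\sum_{I\subset J,\ |I|>K_0}|I|m_I\le C(\kappa_s+L)|J|.\tag{15}$$
We first prove this with $m_H$ replaced by $c_H=(b_H(F)/\epsilon)^{2/3}$. We have
$$c_H\le\{4nb_H(\Sigma)^2\}^{1/3}+1+b_H(\Delta)^2/\epsilon^2.$$
The last two terms contribute at most $2L|J|$, because $d_3(\Delta)\le\epsilon$. Let $a_j$ be the mean of $b_H(\Sigma)/\max(2M,16M_0)$ over all $H\subset J$ of length $2^{j+1}$. By (13), $(a_j)$ is feasible in (4). When $2^j>\kappa_s$, the minimum in (4) cannot equal $2^j$. Thus $\sum_{2^j>\kappa_s}(na_j^2)^{1/3}\le\kappa_s$, and by concavity the first term contributes at most $C\kappa_s|J|$. In particular, $c_H\le C(\kappa_s+L)$ for $|H|>K_0$.

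Now $m_I\le\sum_H(|I|/|H|)^{2/3}c_H$, summed over the $H$ in the definition of $V_I$. Insert this in (15). An interval $H$ with $|H|\le|J|$ can occur only if $H\subset3J$, and it contributes at most $C|H|c_H$. For each larger length at most three intervals occur, each contributing at most $C|J|(|J|/|H|)^{2/3}c_H$. This proves (15).

*Step 2: one block.* Let $W=w_B(\Delta)/\epsilon$. Suppose that $B$ is a Whitney block with $|I|\ge4$, and put
$$\mu=m_I/N,\qquad\tau_B=\min(\mu,1/\mu)^{1/10}.$$
We show that for all $g\in\mathbb R^{2N}$,
$$\|Wg\|\le C\tau_Bm_I^{1/2}N^{-1/10}\|g\|_{5/3}+C\xi_B\|g\|.\tag{16}$$
If $m_I=0$ then $W=0$, so assume $m_I>0$.

An entry of $w_B(A)$ is $2^l/\sqrt8$ times the difference of the averages of $A$ over two vertically adjacent squares. On $I\times I'$, both $\Sigma$ and $\widehat\Sigma_R$ are monotone in each coordinate with values in $[0,V_I]$. With $\gamma=2^lV_I/\epsilon=m_I^{3/2}/N$, every column of $W$ therefore has $\ell_1$ norm at most $\gamma$, and every row has total variation at most $2\gamma$. In particular,
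$$|z^TWg|\le\gamma\|z\|_\infty\|g\|_1.\tag{17}$$

Let $N\le n$ and $1\le s\le N$. Write a unit vector $z$ as $z_1+z_2$, where $z_1$ keeps the $s$ entries of largest modulus. By (17), $|z_2^TWg|\le\gamma s^{-1/2}\|g\|_1$.

The vector $W^Tz_1$ has total variation at most $2\gamma s^{1/2}$. Its index set can thus be cut into at most $s$ intervals on which it oscillates by at most $2\gamma s^{-1/2}$. If $\bar g$ is $g$ averaged over these intervals, then $|z_1^TW(g-\bar g)|\le2\gamma s^{-1/2}\|g\|_1$. Both $z_1$ and $\bar g$ have at most $3s$ pieces, so
$$\|Wg\|\le(s^{2/5}N^{1/10}+\xi_B)\|g\|+3\gamma s^{-1/2}\|g\|_1.\tag{18}$$

We also have, for blocks of either type and any size,
$$\|W\|_2\le CN^{1/2}+\xi_B.\tag{19}$$
For $N\le n$ this is the case $s=N$ in the definition of $\xi_B$. For $N>n$, (14) and (17) give $\|W\|_2\le\gamma(2N)^{1/2}\le C$.

Let $g$ be a unit vector with at most $t\le2N$ nonzero entries, and let $s_0=\gamma t^{1/2}$. If $s_0<1$ or $N>n$, then $s_0\le C$, and (17) gives $\|Wg\|\le s_0$. Otherwise use (18) with $s=\lceil s_0\rceil$ if $s_0\le N$, and (19) if $s_0>N$. In all cases,
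$$\|Wg\|\le CN^{1/2}\min(1,s_0/N)^{2/5}+\xi_B=Cm_I^{1/2}\mu^{-1/2}\min\{1,\mu^{3/5}(t/N)^{1/5}\}+\xi_B.$$
Using $\min(1,x)\le x$ when $\mu\le1$, and $\min(1,x)\le x^{2/3}$ when $\mu>1$, we obtain
$$\|Wg\|\le C\tau_Bm_I^{1/2}(t/N)^{2/15}+\xi_B.\tag{20}$$

For general $g$, order the entries by decreasing modulus and group those with ranks in $[2^i,2^{i+1})$. The groups with $\tau_Bm_I^{1/2}(2^i/N)^{2/15}\le\xi_B$ form an initial segment. By (20), applied once to their union, they contribute at most $C\xi_B\|g\|$. Every other group has norm at most $2^{-i/10}\|g\|_{5/3}$ and contributes at most
$$C\tau_Bm_I^{1/2}(2^i/N)^{2/15}2^{-i/10}\|g\|_{5/3}.$$
Summing this geometric series over $2^i\le2N$ proves (16).

*Step 3: summation.* Let $\|u\|=1$, let $\Pi_l$ denote averaging over dyadic intervals of length $2^l$, and put $v_l=(\Pi_{l-1}-\Pi_l)u$. Then $\sum_l\|v_l\|^2\le1$, and by the symmetry of $\Delta$,
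$$u^T\Delta u=(\Pi_Lu)^T\Delta\Pi_Lu+\sum_{l=1}^Lv_l^T\Delta(\Pi_{l-1}+\Pi_l)u.$$
The first term has modulus at most $\epsilon$. Split the $l$th summand over the blocks of level $l$. A block contributes $\epsilon z^TWg$, where $\|z\|=\|v_l\|_I$ and $g$ lists the coordinates of $(\Pi_{l-1}+\Pi_l)u$ on $I'$ in the basis $\{\phi_Q:|Q|=2^{l-1}\}$. Averaging contracts $\ell_r$ norms, so
$$\|g\|\le2\|u\|_{I'},\qquad N^{-1/10}\|g\|_{5/3}\le C|I|^{1/2}\langle u\rangle_{I'},\qquad\langle u\rangle_{I'}=\Big(|I'|^{-1}\sum_{x\in I'}|u_x|^{5/3}\Big)^{3/5}.$$

Apply (16) to the Whitney blocks with $|I|>K_0$ and (19) to all others. The terms containing $\xi_B$ sum to at most $C\epsilon\beta(w(\Delta)/\epsilon)\le C\epsilon L^{1/2}$. The remaining terms from near blocks sum to at most $C\epsilon\sum_l\|v_l\|\le C\epsilon L^{1/2}$. Those from small Whitney blocks sum to at most
$$C\epsilon\sum_{2^l\le2^j\le K_0}2^{(j-l)/2}\le C\epsilon K_0^{1/2}.$$
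By Cauchy–Schwarz, those from large Whitney blocks sum to at most
$$C\epsilon\Big(\sum_B\tau_B\|v_l\|_I^2\Big)^{1/2}\Big(\sum_B\tau_B|I|m_I\langle u\rangle_{I'}^2\Big)^{1/2}.\tag{21}$$

Now $1/\mu=2^{-l}|I|^{1/3}(\epsilon/V_I)^{2/3}$. For fixed $l$, it grows by a factor of at least $2^{1/3}$ when $I$ is replaced by its parent. The $\tau_B$ therefore have bounded sum along each chain of intervals, and the first factor in (21) is bounded. For a fixed square $I\times I'$, $\mu$ is geometric in $l$, so $\sum_l\tau_B\le C$.

For the second factor we use the dyadic Carleson embedding theorem. It states that if $\omega_I\ge0$ and $\sum_{I\subset J}\omega_I\le\Gamma|J|$ for all $J$, then for $f\ge0$ and $r>1$,
$$\sum_I\omega_I\Big(|I|^{-1}\sum_{x\in I}f_x\Big)^r\le\Big(\frac r{r-1}\Big)^r\Gamma\sum_xf_x^r.$$
Take $f=|u|^{5/3}$ and $r=6/5$, and let $\omega_{I'}$ be the sum of $|I|m_I$ over the large Whitney squares $I\times I'$. Since $I\subset7I'$, (15) gives $\Gamma\le C(\kappa_s+L)$. Thus (21) is at most $C\epsilon(\kappa_s+L)^{1/2}$, which proves the first inequality in (9).

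*Part III. The Frobenius norm.* Write $s(R)$ for the side of a square $R$, and $\operatorname{osc}_Rf=\max_Rf-\min_Rf$.

*Step 1: counting squares.* Let $f$ be defined on a square of side $\ell$, nondecreasing in $x$ and nonincreasing in $y$, with oscillation $O$. We show that its dyadic subsquares satisfy
$$\#\{R:\ s(R)\operatorname{osc}_Rf>t\}\le C\ell O/t.\tag{22}$$

Place the square at $[0,\ell)^2$ and repeat it with period $(\ell,\ell)$. Extend $f$ by $\max f$ where $\lfloor x/\ell\rfloor>\lfloor y/\ell\rfloor$, and by $\min f$ where the reverse inequality holds. This preserves monotonicity. We count dyadic squares of side at most $\ell$ modulo the period. The measure $\nu(x,y)=f(x,y)-f(x-1,y+1)\ge0$ has mass $2\ell O$ per period.

For a square $R$ of side $s$, let $(x,y)$ be the corner with largest $x$ and smallest $y$, and put $o(R)=f(x,y)-f(x-s,y+s)$. This quantity dominates $\operatorname{osc}_Rf$ and increases with $R$. For $0\le i<s$,
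$$o(R)\le f(x+i,y)-f(x-s,y+s+i)=\sum_{r=0}^{s+i-1}\nu(x+i-r,y+r).\tag{23}$$
Summing over $i$ bounds $s\,o(R)$ by the total mass of $R$ and its translates by $(s,0)$, $(0,s)$ and $(s,s)$. Telescoping along antidiagonals also gives $\nu(R)\le2s\,o(R)$.

Let $U(t)$ count the squares with $s(R)o(R)>t$, and let $T(t)$ count those with $\nu(R)>t$. We have shown that $U(t)\le4T(t/4)$. The squares counted by $T(t)$ form a forest with at most $2\ell O/t$ leaves. At most $14\ell O/t$ of them have no descendant in the forest seven generations down. Each of the others has such a descendant $R'$, and then $s(R)o(R)\ge128\,s(R')o(R')>64t$. Hence
$$T(t)\le14\ell O/t+4T(16t).$$
Since $T$ vanishes for large arguments, iteration gives $T(t)\le C\ell O/t$, and (22) follows.

*Step 2: a tree.* Let $\mathcal T$ consist of the squares $R$ of side at least 2 that have offset at most 1 or satisfy $s(R)\operatorname{osc}_RF>C_1\epsilon$. This family is closed under transposition and under taking parents. All its members are visible. Indeed, a member with offset above 3 lies in a Whitney square of side $|I|\ge4$. By (14), $|I|/s(R)<n^{1/2}$, so its offset is below $4n^{1/2}$.

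Expand $\Delta$ in the two-dimensional Haar basis. The constant coefficient is at most $\epsilon$ in modulus. The three coefficients of a square $Q\times Q'$ have sum of squares at most $\|w_{Q,Q'}(\Delta)\|^2+\|w_{Q',Q}(\Delta)\|^2$. Since $d_2(\Delta)\le\epsilon$, the squares in $\mathcal T$ contribute at most $2\epsilon^2|\mathcal T|$.

There are at most $4|\mathcal T|$ maximal squares outside $\mathcal T$. On each, $\Sigma$ and $\widehat\Sigma_R$ take their extreme values at the same corners, so $\operatorname{osc}_R\Delta\le\operatorname{osc}_RF$. Each such square, with all its descendants, thus contributes at most $C_1^2\epsilon^2$. Therefore
$$\|\Delta\|_F^2\le C\epsilon^2|\mathcal T|.\tag{24}$$

*Step 3: the size of the tree.* Let $k$ be the power of two in $[8(\kappa_f+1),16(\kappa_f+1))$. At most $CPk$ squares have offset at most 1 or lie in a Whitney square of side less than $k$. If $\kappa_f=p$ there are no others, and (24) gives the result. Otherwise, (22) and symmetry give
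$$|\mathcal T|\le CPk+C\epsilon^{-1}\sum_Rs(R)\operatorname{osc}_RF,$$
summed over the Whitney squares above the diagonal with side at least $k$.

Extend $F$ by zero to $\mathbb Z^2$, which preserves (3). Apply (23) with $f=F$ and $0\le i<s/2$ to each of these squares. The points used have lag between $s/2$ and $5s$, and their first coordinate is within $s$ of the corner. Each point is therefore used a bounded number of times. By telescoping and (12),
$$\sum_Rs(R)\operatorname{osc}_RF\le C\sum_{y-x\ge k/2}\nu(x,y)\le C\sum_xF(x,x+k/2)\le C\sum_{|H|=k/4}b_H(F).$$

For $|H|=k/4$, (13) and the maximality in (5) give
$$b_H(\Sigma)\le Ck\min\{h(\kappa_f+1),1/(\kappa_f+1)\}\le Ck^2n^{-1/2}\le Ck^2\epsilon.$$
There are at most $4P/k$ such intervals. By Cauchy–Schwarz, $\sum_{|H|=k/4}|b_H(\Delta)|\le4P^{1/2}\|\Delta\|_F$. Since $F=2\Sigma+\Delta$, substitution in (24) yields
$$\|\Delta\|_F^2\le C\epsilon^2Pk+C\epsilon P^{1/2}\|\Delta\|_F.$$
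This implies the second inequality in (9). $\square$

## References

[1] O. Al-Ghattas, J. Chen, D. Sanz-Alonso, N. Waniorek, Optimal estimation of structured covariance operators, arXiv:2408.02109 (2024).

[2] G. Beylkin, R. Coifman, V. Rokhlin, Fast wavelet transforms and numerical algorithms I, Comm. Pure Appl. Math. 44 (1991) 141–183.

[3] P. Bickel, E. Levina, Regularized estimation of large covariance matrices, Ann. Statist. 36 (2008) 199–227.

[4] T. Cai, M. Yuan, Adaptive covariance matrix estimation through block thresholding, Ann. Statist. 40 (2012) 2014–2042.

[5] T. Cai, C.-H. Zhang, H. Zhou, Optimal rates of convergence for covariance matrix estimation, Ann. Statist. 38 (2010) 2118–2144.

[6] S. Chatterjee, A. Guntuboyina, B. Sen, On matrix estimation under monotonicity constraints, Bernoulli 24 (2018) 1072–1100.

[7] A. Cohen, R. DeVore, P. Petrushev, H. Xu, Nonlinear approximation and the space $BV(\mathbb R^2)$, Amer. J. Math. 121 (1999) 587–628.

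[8] G. David, J.-L. Journé, A boundedness criterion for generalized Calderón–Zygmund operators, Ann. of Math. 120 (1984) 371–397.

[9] K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, pp. 317–366.

[10] H. Deng, C.-H. Zhang, Isotonic regression in multi-dimensional spaces and graphs, Ann. Statist. 48 (2020) 3672–3698.

[11] H.-H. Huang, C.-K. Ing, R. Tsay, Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm, arXiv:2612.19313 (2026).

[12] E. Levina, R. Vershynin, Partial estimation of covariance matrices, Probab. Theory Related Fields 153 (2012) 405–419.

[13] D. Malioutov, A. Corum, M. Çetin, Covariance matrix estimation for interest-rate risk modeling via smooth and monotone regularization, IEEE J. Sel. Top. Signal Process. 10 (6) (2016).

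[14] A. Nemirovski, Nonparametric estimation of smooth regression functions, Soviet J. Comput. Systems Sci. 23 (1985) 1–11.

[15] W. Robinson, A method for chronologically ordering archaeological deposits, Amer. Antiquity 16 (1951) 293–301.

[16] A. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[17] L. Xue, H. Zou, Minimax optimal estimation of general bandable covariance matrices, J. Multivariate Anal. 116 (2013) 45–51.
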